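\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts,bm,amsthm}
\usepackage{appendix}
\usepackage[margin=25mm]{geometry}
\usepackage{cite}
\usepackage{enumitem}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\supp}{\mathrm{supp}}

\title{Sub-Sampled Fourier Codebooks Beyond the Coherence Barrier:\\
Restricted Isometry of Order $D^{3/2}$, up to Logarithms,\\
for Covariance-Based Unsourced Random Access}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
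A covariance-based decoder for massive MIMO unsourced random access recovers a $K$-sparse activity vector through the pairwise products of the rows of a $D\times N$ codebook. For the randomly sub-sampled Fourier codebook, the known stability guarantees that cover all activity patterns at once stop at $K\approx D$. We prove that, when the rows are drawn independently, the matrix of off-diagonal products has with high probability the restricted isometry property of order $D^{3/2}$, up to logarithmic factors. The same holds for any isotropic rows with entries of modulus one. For $2\le K\le D$ and $N\ge 2D^2$ we also determine the expected restricted isometry constant: it is $\sqrt K/D$ up to logarithmic factors. These results partly answer a question of H\"ugel, Rauhut and Strohmer on random arrays; the order $D^2$ remains open. The main tool is a sampling theorem for independent isotropic blocks, in which the required number of blocks is proportional to their mutual coherence. As an application, under i.i.d.\ Rayleigh fading with known $K$, bounded power ratio and fixed SNR, iterative hard thresholding identifies any given activity pattern in this range with high probability from $\Ot(1+K^2/D^2)$ antennas, using $\mathcal O(\log 2K)$ fast Fourier transforms.
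\end{abstract}

\section{Introduction}

In massive machine type communication, many devices send short packets to a base station (BS) at unpredictable times. Unsourced random access (URA)~\cite{polyanskiy} lets all devices share one codebook, and asks the BS only for the list of transmitted codewords. Suppose that the codebook is $\bm A=[\bm a_1,\dots,\bm a_N]\in\mathbb C^{D\times N}$ and that the BS has $M$ antennas. One coherence block then gives the observation
\begin{equation}\label{eq:model}
\bm Y=\bm A\,\diag(\bm\gamma^\natural)^{1/2}\bm H+\bm Z ,
\end{equation}
where $\bm\gamma^\natural\in\mathbb R_+^N$ contains the received powers of the $K$ active codewords. The entries of $\bm H\in\mathbb C^{N\times M}$ and $\bm Z\in\mathbb C^{D\times M}$ are independent, with laws $\mathcal{CN}(0,1)$ and $\mathcal{CN}(0,\sigma^2)$. The covariance of the columns of $\bm Y$ supplies about $D^2$ linear equations for $\bm\gamma^\natural$, so one may hope to serve many more than $D$ users.

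You, Wang, Liang, Han and Bai~\cite{you} proposed to solve these equations by thresholding, as the first stage of a decoder for the inner sparse regression code (SPARC). They recommend the sub-sampled Fourier codebook for its low cost, and they use it in their simulations, including those with $K>D$. Their convergence theorem for iterative hard thresholding (IHT), however, rests on mutual coherence and needs $K=\Ot(D)$.\footnote{The symbol $\Ot$ hides powers of logarithms.} We ask whether a single random Fourier codebook allows stable recovery of \emph{every} activity pattern with polynomially more than $D$ users.

\subsection{Prior Work}

If the \emph{columns} of $\bm A$ are independent and uniform on a sphere, the centered covariance map has the restricted isometry property (RIP) of order $D^2$ up to logarithms. This was shown by Fengler, Haghighatshoar, Jung and Caire~\cite{fengler}; see also~\cite{fenglerjung}. The proofs use the independence of the columns. A sub-sampled Fourier codebook is determined by $D$ row indices, and its columns are strongly dependent.

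The same difficulty is known in array processing. H\"ugel, Rauhut and Strohmer~\cite{hrs} studied $D$ randomly placed antennas that take $D^2$ pairwise measurements. They proved that a \emph{fixed} $K$-sparse scene is recovered with high probability when $D^2\gtrsim K\log^2N$, and they posed the RIP of their matrix as an open problem~\cite[Section 1 and Remark 2.2(c)]{hrs}. Rossi, Haimovich and Eldar~\cite{rossi} obtained a uniform guarantee for random MIMO radar arrays from coherence. With $D$ transmitters and $D$ receivers it requires $K\lesssim D/\log N$. Khanna and Murthy~\cite{khanna} bound the restricted isometry constant of a Khatri--Rao product by those of its factors, which again requires $K\lesssim D$. To our knowledge, no restricted isometry order beyond the linear one was known for these random matrices.

Since there are $m\approx D^2$ measurements, this limit is the familiar square-root bottleneck $K\approx\sqrt m$. It disappears when all $m$ Fourier samples are drawn independently~\cite{candestao,rv,havivregev,burstein}. It has also been passed for specially constructed matrices~\cite{bourgain,kummerle}. Neither line of work covers the dependent samples considered here. For samples that come in independent blocks, recovery of a fixed vector is treated in~\cite{bigot}.

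\subsection{Contributions}

Let the rows of $\bm A$ be i.i.d.\ and isotropic, with entries of modulus one. Let $\bm\Phi$ be the normalized map from $\bm\gamma$ to the off-diagonal entries of $\bm A\diag(\bm\gamma)\bm A^*$. We prove the following.
\begin{enumerate}
\item With high probability, $\bm\Phi$ has the RIP of order $D^{3/2}$ up to logarithms (Theorem~\ref{thm:rip}). The same holds for the scattering matrix of~\cite{hrs} (Corollary~\ref{cor:array}).
\item For $K\le D$, the expected restricted isometry constant of $\bm\Phi$ is $\Ot(\sqrt K/D)$, where coherence gives $\Ot(K/D)$. If $K\ge2$ and $N\ge2D^2$, no matrix of the same size with unit columns does better by more than logarithmic factors (Theorem~\ref{thm:constant}).
\item A stack of $n$ i.i.d.\ isotropic blocks with unit columns and coherence at most $\mu$ has the RIP of order $n/\mu$ up to logarithms, and this order cannot be improved in general (Theorem~\ref{thm:block} and Remark~\ref{rem:sharp}). This is the source of the first result.
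\item In model~\eqref{eq:model} with known $K$, in the range of the first result, IHT finds the exact support in $\mathcal O(\log(2c_\gamma K))$ iterations, where $c_\gamma$ is the ratio of the largest to the smallest active power. For bounded $c_\gamma$ and fixed SNR it needs $\Ot(1+K^2/D^2)$ antennas (Theorem~\ref{thm:iht}). The activity pattern may be chosen after the codebook.
\end{enumerate}
We do not reach the order $D^2$ asked for in~\cite{hrs}, and we do not claim that the exponent $3/2$ is optimal for Fourier codebooks.

The proofs follow the scheme of Rudelson and Vershynin~\cite{rv}: symmetrization, chaining, and Maurey's empirical method. The new ingredients are two covering estimates, Lemmas~\ref{lem:energy} and~\ref{lem:operator}. They approximate the \emph{energies} of the measurements by a bilinear form in two independent Maurey samples. Far fewer samples are needed for this than for approximating the measurements themselves. The saving is of birthday type, similar in spirit to the sampling argument of Katz and Trevisan~\cite{katz}. Chaining a chaos in both the Frobenius and the operator norm is standard~\cite{talagrand}.

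Section~\ref{sec:prelim} describes the codebooks and the covariance map, and Section~\ref{sec:alg} gives the decoder. The results are stated in Section~\ref{sec:theory} and discussed in Section~\ref{sec:discussion}. Section~\ref{sec:conclusion} concludes, and the proofs are in the appendices.

\subsection{Notations}

We write $[n]=\{1,\dots,n\}$ and $(t)_+=\max(t,0)$. The vectors $\bm e_k$ form the standard basis, and $\bm 1$ is the all-ones vector. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ denote the operator norm, the Frobenius norm and the largest modulus of an entry. The entrywise product is $\circ$. A subscript $S$ restricts a vector to $S$, or a matrix to the columns in $S$, and $\bm G_{SS}$ is a principal submatrix. The operator $\mathcal H_K$ keeps $K$ entries of largest modulus, with ties broken arbitrarily. The mutual coherence of a matrix with unit columns is the largest modulus of an inner product between two distinct columns. The letters $C$ and $c$ denote positive universal constants that may change from line to line. We always assume $D,N\ge2$.

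\section{Preliminaries}\label{sec:prelim}

\subsection{Encoding}

Each active user sends the column of $\bm A$ indexed by its message, or by one section of it when an outer code is used~\cite{fengler,you}. We consider the following codebooks.

\begin{definition}
A random vector $\bm\varphi\in\mathbb C^N$ is \emph{flat isotropic} if $|\varphi_k|=1$ for all $k$ and $\E[\bm\varphi\bm\varphi^*]=\bm I_N$. A random matrix is \emph{row-sampled} if its rows are independent copies of $\bm\varphi^T$ for some flat isotropic $\bm\varphi$.
\end{definition}

\begin{example}\label{ex:fourier}
Let $\omega_1,\dots,\omega_D$ be independent and uniform in $\mathbb Z/N\mathbb Z$. The sub-sampled Fourier codebook $a_{k,j}=\exp(2\pi\mathrm i\,\omega_jk/N)$ is row-sampled. So is a matrix of independent uniform rows of any Hadamard matrix.
\end{example}

\subsection{Decoding}

Put $\bm\Sigma=\bm A\diag(\bm\gamma^\natural)\bm A^*+\sigma^2\bm I_D$, $\widehat{\bm\Sigma}=\bm Y\bm Y^*/M$ and $\bm\Delta=\widehat{\bm\Sigma}-\bm\Sigma$. As in the analysis of~\cite{fengler}, we discard the diagonal. For $i\ne j$ in $[D]$ and $k\in[N]$, define
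\begin{equation}\label{eq:Phi}
\Phi_{(i,j),k}=\frac{a_{k,i}\overline{a}_{k,j}}{\sqrt{D(D-1)}},\qquad
u_{(i,j)}=\frac{\widehat\Sigma(i,j)}{\sqrt{D(D-1)}},\qquad
\eta_{(i,j)}=\frac{\Delta(i,j)}{\sqrt{D(D-1)}} .
\end{equation}
Then $\bm\Phi$ has unit columns and
\[
\bm u=\bm\Phi\bm\gamma^\natural+\bm\eta .
\]

\begin{definition}
Let $\T=\{\bm x\in\mathbb C^N:\|\bm x\|_2=1,\ \|\bm x\|_0\le K\}$. The restricted isometry constant of order $K$ of a matrix $\bm\Psi$ with $N$ columns is
\[
\delta_K(\bm\Psi)=\sup_{\bm x\in\T}\big|\bm x^*(\bm\Psi^*\bm\Psi-\bm I)\bm x\big| .
\]
\end{definition}

This is a convex function of $\bm\Psi^*\bm\Psi$. It is at most $K$ when the columns have unit norm.

\section{The Decoding Algorithm}\label{sec:alg}

We apply IHT~\cite{blumensath} to the off-diagonal equations. This is the iteration of~\cite{you} with the diagonal removed and a fixed step size. It does not need $\sigma^2$.

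\begin{algorithm}[h]
\DontPrintSemicolon
\caption{Off-Diagonal IHT for SPARC}\label{alg:iht}
\KwIn{$\bm A$, $\widehat{\bm\Sigma}$, and the number $K$ of active codewords.}
Form $\bm u$ by~\eqref{eq:Phi} and set $\bm\gamma_0=\bm0$.\;
\For{$t=0,1,2,\dots$}{
$\bm\gamma_{t+1}=\mathcal H_K\big(\bm\gamma_t+\bm\Phi^*(\bm u-\bm\Phi\bm\gamma_t)\big)$.\;
}
\KwOut{The support of the last iterate.}
\end{algorithm}

The iterates are real, because
\begin{equation}\label{eq:real}
(\bm\Phi^*\bm\Phi)_{k,l}=\frac{|\bm a_k^*\bm a_l|^2-D}{D(D-1)},\qquad
(\bm\Phi^*\bm u)_k=\frac{\bm a_k^*\widehat{\bm\Sigma}\bm a_k-\mathrm{tr}\,\widehat{\bm\Sigma}}{D(D-1)} .
\end{equation}
For the Fourier codebook, $\bm\Phi\bm\gamma$ is, up to scaling, the Fourier transform of $\bm\gamma$ at the differences $\omega_i-\omega_j$. Forming $\widehat{\bm\Sigma}$ takes $\mathcal O(MD^2)$ operations. After that, an iteration takes two fast Fourier transforms and $\mathcal O(N+D^2)$ further operations.

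\section{Theoretical Results}\label{sec:theory}

\subsection{Theoretical Guarantees of Sparse Recovery}

We begin with the sampling theorem for blocks.

\begin{theorem}\label{thm:block}
Let $\bm B_1,\dots,\bm B_n$ be i.i.d.\ random matrices with $N$ unit columns. Assume that $\E[\bm B_1^*\bm B_1]=\bm I_N$ and that $\bm B_1$ has mutual coherence at most $\mu$ almost surely. Let $\bm\Psi$ be the vertical stack of $\bm B_1/\sqrt n,\dots,\bm B_n/\sqrt n$. For $\varepsilon\in(0,1]$ put
\[
\theta_\varepsilon=\frac{\mu K}{n}\,\log^2(2K)\,\log(2n)\,\log(N/\varepsilon).
\]
Then
\[
\E\,\delta_K(\bm\Psi)\le C\big(\sqrt{\theta_1}+\theta_1\big)
\qquad\text{and}\qquad
\Prob\Big[\delta_K(\bm\Psi)\le C\big(\sqrt{\theta_\varepsilon}+\theta_\varepsilon\big)\Big]\ge1-\varepsilon .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:block}.
\end{proof}

A single flat isotropic row is a block with $\mu=1$, and in that case Theorem~\ref{thm:block} is the theorem of Rudelson and Vershynin~\cite{rv}. Its new content is the factor $\mu$. For comparison, the stack has coherence $\Ot(\mu/\sqrt n)$, which would give only the order $\sqrt n/\mu$.

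To apply the theorem, split the rows of the codebook into two halves. The products of one row of the first half with all rows of the second half form a block of coherence $\Ot(D^{-1/2})$. Given the second half, these $\lfloor D/2\rfloor$ blocks are independent. This leads to the main result.

\begin{theorem}\label{thm:rip}
Let $\bm A\in\mathbb C^{D\times N}$ be row-sampled, let $\bm\Phi$ be given by~\eqref{eq:Phi}, and let $\delta,\varepsilon\in(0,1)$. Then
\[
\Prob\big[\delta_K(\bm\Phi)\le\delta\big]\ge1-\varepsilon
\]
provided that
\begin{equation}\label{eq:main}
K\le\frac{c\,\delta^2D^{3/2}}{\log^3(D)\,\log^{3/2}(ND/\varepsilon)} .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:rip}.
\end{proof}

The same argument covers random arrays. For $\bm U\in\mathbb C^{n\times N}$ and $\bm V\in\mathbb C^{m\times N}$, let $\bm\Psi_{\bm U,\bm V}$ be the $nm\times N$ matrix with entries $U_{i,k}V_{j,k}/\sqrt{nm}$.

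\begin{corollary}\label{cor:array}
Let $\delta,\varepsilon\in(0,1)$.
\begin{enumerate}[label=(\roman*)]
\item Let $\bm U$ and $\bm V$ be independent and row-sampled, with $m\le n$. Then $\delta_K(\bm\Psi_{\bm U,\bm V})\le\delta$ with probability at least $1-\varepsilon$, provided that
\[
K\le\frac{c\,\delta^2\,n\sqrt m}{\log^3(2n)\,\log^{3/2}(N/\varepsilon)} .
\]
\item Let both $\bm A$ and $\bm A\circ\bm A$ be row-sampled. Under~\eqref{eq:main}, the $D^2\times N$ matrix with entries $a_{k,i}a_{k,j}/D$, $i,j\in[D]$, satisfies $\delta_K\le\delta$ with probability at least $1-\varepsilon$.
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:rip}.
\end{proof}

Part (i) describes independent transmit and receive arrays with isotropic steering vectors, as considered in~\cite{rossi}. Part (ii) is the normalized matrix of~\cite[Eq.~(2.17)]{hrs}, which includes their random scattering matrix. By the standard RIP theory~\cite[Chapter 6]{foucart}, basis pursuit is therefore stable and robust for all sparse vectors at once in these ranges.

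The next theorem uses the randomness of both halves of the codebook to improve the dependence on $\delta$.

\begin{theorem}\label{thm:constant}
Let $\bm A\in\mathbb C^{D\times N}$ be row-sampled. For every $K\ge1$,
\begin{equation}\label{eq:constant}
\E\,\delta_K(\bm\Phi)\le C\log^5(D)\log^2(N)\left(\frac{\sqrt K}{D}+\frac{K}{D^{3/2}}\right).
\end{equation}
Conversely, if $N\ge2D^2$ and $2\le K\le N$, then every matrix with at most $D^2$ rows and $N$ unit columns has $\delta_K\ge\sqrt K/(2D)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:constant}.
\end{proof}

For $K\le D$ the first term in~\eqref{eq:constant} dominates. In this range the $D(D-1)$ dependent measurements are, up to logarithms, as good as the same number of independent Gaussian ones.

\subsection{Recovery Guarantees of Algorithm~\ref{alg:iht}}

Let $\gamma^\natural_{\min}$ and $\gamma^\natural_{\max}$ be the smallest and the largest nonzero entries of $\bm\gamma^\natural$, and put $c_\gamma=\gamma^\natural_{\max}/\gamma^\natural_{\min}$.

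\begin{theorem}\label{thm:iht}
Let $\bm A\in\mathbb C^{D\times N}$ be row-sampled, let $\varepsilon\in(0,1)$, and assume that
\[
K\le\frac{c\,D^{3/2}}{\log^3(D)\,\log^{3/2}(ND/\varepsilon)} .
\]
With probability at least $1-\varepsilon$, the codebook has the following property. For every $\bm\gamma^\natural\in\mathbb R_+^N$ with exactly $K$ nonzero entries, every $\sigma\ge0$ and every $\varepsilon'\in(0,1)$, the iterates of Algorithm~\ref{alg:iht} in model~\eqref{eq:model} satisfy
\[
\Prob_{\bm H,\bm Z}\Big[\supp(\bm\gamma_t)=\supp(\bm\gamma^\natural)\ \text{ for all }t\ge\log_2\big(2c_\gamma\sqrt K\big)\Big]\ge1-\varepsilon'
\]
provided that
\begin{equation}\label{eq:M}
M\ge C\left(c_\gamma+\frac{c_\gamma K\log^3(D)\log(ND/\varepsilon)+\sigma^2/\gamma^\natural_{\min}}{D}\right)^2\log(N/\varepsilon') .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:iht}.
\end{proof}

The support guarantee in~\cite[Theorem 3]{you} concerns one thresholding step with a spherical codebook. It requires $K\lesssim D/(c_\gamma\log(ND))$ and $M\gtrsim(c_\gamma K+\sigma^2/\gamma^\natural_{\min})^2$. In Theorem~\ref{thm:iht} the load does not depend on $c_\gamma$, and $K$ enters the antenna requirement only through $K/D$. Up to logarithms, \eqref{eq:M} is the requirement obtained in~\cite{fengler} for a combinatorial maximum-likelihood search with a spherical codebook.

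\section{Discussions}\label{sec:discussion}

\begin{remark}[Sharpness of Theorem~\ref{thm:block}]\label{rem:sharp}
Fix $\mu\in(0,1]$ and $K\le N$. Let $\bm B$ be the row $\sqrt\mu\,\bm1^T$ stacked on $\sqrt{1-\mu}\,\bm I_N$, and let $\bm B_i=\bm B\diag(\bm\varphi_i)$ with i.i.d.\ flat isotropic $\bm\varphi_i$. These blocks satisfy the hypotheses of Theorem~\ref{thm:block}. Let $\bm x$ agree with $\overline{\bm\varphi}_1/\sqrt K$ on $K$ coordinates and vanish elsewhere. Then $\|\bm\Psi\bm x\|_2^2\ge\mu K/n$, so $\delta_K(\bm\Psi)<1$ forces $K<2n/\mu$.
\end{remark}

Consequently, a general theorem that sees only the number of blocks and their coherence cannot improve the exponent $3/2$.

\begin{remark}[Distinct rows]
In practice one selects $D\le N$ distinct rows of the Fourier or Hadamard matrix. Draw $D$ row indices with replacement, and complete the set of their values uniformly at random to a set $\Omega$ of size $D$. Then $\Omega$ is uniform. Let $\bm\Phi$ and $\bm\Phi_\Omega$ be the two resulting maps. Two draws coincide with probability $1/N$, so by symmetry
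\[
\E[\bm\Phi^*\bm\Phi\mid\Omega]=\Big(1-\frac1N\Big)\bm\Phi_\Omega^*\bm\Phi_\Omega+\frac1N\bm1\bm1^T .
\]
Hence $\delta_K(\bm\Phi_\Omega)\le2\,\E[\delta_K(\bm\Phi)\mid\Omega]+2K/N$. Thus~\eqref{eq:constant} holds for distinct rows with the additional term $2K/N$.
\end{remark}

Our results are scaling laws. We have not optimized the constants or the logarithms, and we make no numerical claim at the block lengths simulated in~\cite{you}.

\section{Conclusion}\label{sec:conclusion}

With high probability, a codebook of $D$ independent Fourier rows allows stable covariance-based recovery of all activity patterns with up to $D^{3/2}$ users, apart from logarithmic factors. When $K$ is known, plain IHT achieves this with fast transforms. For $K\le D$ and large $N$, the restricted isometry constants are optimal up to logarithms. Whether the bound $\Ot(\sqrt K/D)$ persists up to $K\approx D^2$ is the remaining part of the question in~\cite{hrs}.

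\appendix
\appendixpage

\section{Key Lemmas}\label{app:lemmas}

Since $\delta_K=\delta_N$ for $K>N$, we may assume $K\le N$ when proving upper bounds. For each support of size $K$, choose a $1/4$-net of its unit sphere with at most $9^{2K}$ points. Let $\T_0\subset\T$ be the union of these nets. Then
\begin{equation}\label{eq:net}
|\T_0|\le(81N)^K\le N^{8K},\qquad
\delta_K(\bm\Psi)\le2\max_{\bm x\in\T_0}\big|\|\bm\Psi\bm x\|_2^2-1\big| .
\end{equation}

We use the following standard inequalities. In (T1)--(T3), $\widehat X$ is the average of $s$ independent copies of $X$.
\begin{enumerate}[label=(T\arabic*)]
\item (Bernstein~\cite{foucart}.) If $X$ is complex, $|X|\le b$ and $\E|X|^2\le v$, then $|\widehat X-\E X|\le C(\sqrt{v\tau/s}+b\tau/s)$ with probability at least $1-4e^{-\tau}$.
\item (Bounded differences.) If $X$ is a vector, $\|X\|_2\le b$ and $\tau\ge1$, then $\|\widehat X-\E X\|_2\le Cb\sqrt{\tau/s}$ with probability at least $1-e^{-\tau}$. Indeed, this norm has mean at most $b/\sqrt s$, and one copy changes it by at most $2b/s$.
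\item (Matrix Bernstein~\cite[Theorem 6.1.1]{tropp}.) If $X$ is an $n\times n$ matrix, $\|X\|\le b$ and $\|\E XX^*\|,\|\E X^*X\|\le v$, then $\E\|\widehat X-\E X\|\le C(\sqrt{v\log(2n)/s}+b\log(2n)/s)$.
\item (Bousquet~\cite{bousquet}.) Let $X_1,\dots,X_n$ be i.i.d., and let $\mathcal F$ be a countable class of real functions with $\E f(X_1)=0$, $|f|\le b$ and $\E f(X_1)^2\le v$. Then $W=\sup_{f\in\mathcal F}\frac1n\sum_if(X_i)$ satisfies $W\le2\E W+C(\sqrt{v\tau/n}+b\tau/n)$ with probability at least $1-e^{-\tau}$.
\item (Khintchine; Hanson--Wright~\cite{hw}.) Let $\bm\xi,\bm\xi'$ be independent vectors of independent uniform signs. For $p\ge1$, every real vector $\bm q$ and every real matrix $\bm P$,
\[
\|\bm\xi^T\bm q\|_{L^p}\le C\sqrt p\,\|\bm q\|_2,\qquad
\|\bm\xi^T\bm P\bm\xi'\|_{L^p}\le C\big(\sqrt p\,\|\bm P\|_F+p\|\bm P\|\big).
\]
\end{enumerate}

The first lemma is a form of Maurey's sampling in which every coordinate has bounded second moment.

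\begin{lemma}\label{lem:sample}
There is a set $\mathcal Z\subset\mathbb C^N$ of at most $N^5$ vectors, each with at most one nonzero entry and with $\ell_1$ norm at most $8\sqrt K$, such that the following holds. If $\bm x\in\T$ is supported in $S$, then there is a random vector $\bm\zeta\in\mathcal Z$ with
\[
\E\bm\zeta=\bm x,\qquad \E[\bm\zeta\bm\zeta^*]\preceq16\sum_{k\in S}\bm e_k\bm e_k^T .
\]
\end{lemma}
\begin{proof}
Let $\mathcal Z$ consist of $\bm0$ and the vectors $4m\omega\bm e_k$, where $m\in[\lceil\sqrt K\rceil]$, $\omega\in\{\pm1,\pm\mathrm i\}$ and $k\in[N]$. Then $|\mathcal Z|\le1+4N^2\le N^5$.

Separating real and imaginary parts, write $\bm x=\sum_\nu\alpha_\nu\omega_\nu\bm e_{k_\nu}$ with at most $2K$ terms, where $\alpha_\nu>0$ and $\sum_\nu\alpha_\nu^2=1$. Put $m_\nu=\lceil\min(1/\alpha_\nu,\sqrt K)\rceil$. Let $\bm\zeta=4m_\nu\omega_\nu\bm e_{k_\nu}$ with probability $\alpha_\nu/(4m_\nu)$, and let $\bm\zeta=\bm0$ otherwise. This is possible because
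\[
\sum_\nu\frac{\alpha_\nu}{4m_\nu}\le\frac14\sum_\nu\Big(\alpha_\nu^2+\frac{\alpha_\nu}{\sqrt K}\Big)\le\frac{1+\sqrt2}{4}<1 .
\]
Clearly $\E\bm\zeta=\bm x$, and $\E[\bm\zeta\bm\zeta^*]$ is diagonal. Term $\nu$ contributes $4m_\nu\alpha_\nu\le8$ to its $k_\nu$-th diagonal entry, and each index occurs at most twice.
\end{proof}

Below, $\bm w$ and $\bm w'$ are two independent averages, each of $s$ independent copies of $\bm\zeta$. The pair $(\bm w,\bm w')$ lies in a set of at most $N^{10s}$ elements that does not depend on $\bm x$. Also $\|\bm w\|_1,\|\bm w'\|_1\le8\sqrt K$.

\begin{lemma}\label{lem:energy}
Let $\bm G_1,\dots,\bm G_n$ be positive semidefinite $N\times N$ matrices with unit diagonal, whose other entries have modulus at most $\mu$. Put
\[
\lambda=\mu K,\qquad \ell=\log(10n),\qquad \bm Q_i=\bm G_i-\bm I,\qquad r_i(\bm x)=\sqrt{1+\bm x^*\bm G_i\bm x}.
\]
Then, for all $\bm x\in\T$ and $i\in[n]$,
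\begin{equation}\label{eq:selfbound}
|\bm x^*\bm Q_i\bm x|\le\lambda,\qquad|\bm x^*\bm Q_i\bm x|^2\le\lambda\,r_i(\bm x)^2 .
\end{equation}
Moreover, for every integer $s\ge1$ there is a partition of $\T$ into at most $N^{10s}$ cells such that
\[
\max_{i\in[n]}|r_i(\bm x)-r_i(\bm x')|\le C\sqrt{\lambda\ell/s}
\]
whenever $\bm x$ and $\bm x'$ lie in the same cell.
\end{lemma}
\begin{proof}
Fix $\bm x\in\T$, a set $S\supset\supp(\bm x)$ of size $K$, and an index $i$. Write $\bm Q=\bm Q_i$, $r=r_i(\bm x)$ and $\beta=\lambda\ell/s$.

Every eigenvalue $q$ of $\bm Q_{SS}$ satisfies $|q|\le\lambda$ by Gershgorin's theorem, and $q\ge-1$ because $\bm G_i\succeq0$. Hence $q^2\le\lambda(q+2)$, which gives
\begin{equation}\label{eq:variance}
\|(\bm Q\bm x)_S\|_2^2\le\lambda\,(\bm x^*\bm Q\bm x+2)=\lambda r^2 .
\end{equation}
Both inequalities in~\eqref{eq:selfbound} follow.

Now decompose
\[
\bm w^*\bm Q\bm w'-\bm x^*\bm Q\bm x=(\bm w-\bm x)^*\bm Q\bm x+\bm w^*\bm Q(\bm w'-\bm x).
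\]
All entries of $\bm Q$ have modulus at most $\mu$, so $|\bm\zeta^*\bm Q\bm x|\le\mu\|\bm\zeta\|_1\|\bm x\|_1\le8\lambda$. By Lemma~\ref{lem:sample} and~\eqref{eq:variance}, $\E|\bm\zeta^*\bm Q\bm x|^2\le16\lambda r^2$. By (T1), outside an event of probability $4e^{-\ell}$,
\[
|(\bm w-\bm x)^*\bm Q\bm x|\le C(r\sqrt\beta+\beta).
\]
Next, $\|(\bm Q\bm\zeta)_S\|_2\le\sqrt K\mu\|\bm\zeta\|_1\le8\lambda$. By (T2) and~\eqref{eq:variance}, outside an event of probability $e^{-\ell}$,
\[
\|(\bm Q\bm w)_S\|_2\le\sqrt\lambda\,r+C\lambda\sqrt{\ell/s}=\sqrt\lambda\,(r+C\sqrt\beta).
\]
Condition on such a $\bm w$.  For an independent copy $\bm\zeta'$ of $\bm\zeta$, we have $|\bm w^*\bm Q\bm\zeta'|\le64\lambda$ and $\E|\bm w^*\bm Q\bm\zeta'|^2\le16\|(\bm Q\bm w)_S\|_2^2$. By (T1) again, outside an event of conditional probability $4e^{-\ell}$,
\[
|\bm w^*\bm Q(\bm w'-\bm x)|\le C(r\sqrt\beta+\beta).
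\]

The exceptional probabilities, summed over $i$, are at most $9ne^{-\ell}<1$. Therefore some value of $(\bm w,\bm w')$ satisfies
\[
|\bm w^*\bm Q_i\bm w'-\bm x^*\bm Q_i\bm x|\le C\big(r_i(\bm x)\sqrt\beta+\beta\big)\qquad\text{for all }i\in[n].
\]
Assign one such pair to each $\bm x$, and let the cells be the fibers of this assignment. If $\bm x$ and $\bm x'$ share a cell, then $r=r_i(\bm x)$ and $r'=r_i(\bm x')$ satisfy
\[
|r^2-r'^2|\le C\big((r+r')\sqrt\beta+\beta\big).
\]
If $r+r'\ge\sqrt\beta$, division by $r+r'$ gives $|r-r'|\le C\sqrt\beta$. Otherwise $|r-r'|\le\sqrt\beta$ holds trivially.
\end{proof}

\begin{lemma}\label{lem:operator}
Let $\bm U,\bm V\in\mathbb C^{n\times N}$ have entries of modulus one. Put $\ell=\log(10n)$ and
\[
\Theta=\max_{|S|=K}\max\big(\|\bm U_S\|^2,\|\bm V_S\|^2\big),\qquad
\bm F_{\bm x}=\bm U\diag(\bm x)\bm V^T,\qquad
\bm P_{\bm x}=\bm F_{\bm x}\circ\overline{\bm F_{\bm x}} .
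\]
Then $\|\bm P_{\bm x}\|\le\Theta$ and $\|\bm P_{\bm x}\|_F\le\Theta\sqrt K$ for all $\bm x\in\T$. Moreover, for every $s\in[K]$ there is a partition of $\T$ into at most $N^{10s}$ cells such that, within each cell,
\[
\|\bm P_{\bm x}-\bm P_{\bm x'}\|_F\le C\Theta\sqrt{K\ell/s},\qquad
\|\bm P_{\bm x}-\bm P_{\bm x'}\|\le C\Theta\sqrt K\,\ell/s .
\]
\end{lemma}
\begin{proof}
Note that $\Theta\ge n$. Let $\|\bm B\|_{rc}$ be the largest Euclidean norm of a row or a column of $\bm B$. Fix $\bm x\in\T$ and a set $S\supset\supp(\bm x)$ of size $K$. Each row of $\bm F_{\bm x}$ is the image of a unit vector under $\bm V_S$, and each column is such an image under $\bm U_S$. Thus
\begin{equation}\label{eq:Fx}
\|\bm F_{\bm x}\|_{rc}\le\sqrt\Theta,\qquad
\|\bm F_{\bm x}\|\le\|\bm F_{\bm x}\|_F\le\sqrt{n\Theta}\le\Theta,\qquad
\|\bm F_{\bm x}\|_{\max}\le\sqrt K .
\end{equation}
This gives $\|\bm P_{\bm x}\|_F\le\Theta\sqrt K$. The nonnegative matrix $\bm P_{\bm x}$ has row and column sums at most $\Theta$, so $\|\bm P_{\bm x}\|\le\Theta$.

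Put $\bm E=\bm F_{\bm w}-\bm F_{\bm x}$, $\bm E'=\bm F_{\bm w'}-\bm F_{\bm x}$ and $h=\sqrt K\ell/s$. Since $s\le K$, we have $\sqrt{\ell/s}\le h$. The entries of $\bm F_{\bm\zeta}$ have modulus at most $8\sqrt K$. Applying (T2) to each of the $n^2$ entries and integrating the union bound gives
\begin{equation}\label{eq:max}
\E\|\bm E\|_{\max}\le C\sqrt{K\ell/s}.
\end{equation}

Let $\bm B$ be a fixed $n\times n$ matrix, and put $\bm X=\bm F_{\bm\zeta}\circ\bm B$. If $\bm\zeta=z\bm e_k$, then $\bm X=z\,\diag(\bm U\bm e_k)\,\bm B\,\diag(\bm V\bm e_k)$, and the two diagonal factors are unitary. Hence $\|\bm X\|\le8\sqrt K\|\bm B\|$. By Lemma~\ref{lem:sample} and the Schur product theorem,
\[
\E[\bm X\bm X^*]=\big(\bm U\,\E[\bm\zeta\bm\zeta^*]\,\bm U^*\big)\circ(\bm B\bm B^*)
\preceq16\Theta\,\bm I\circ(\bm B\bm B^*)\preceq16\Theta\|\bm B\|_{rc}^2\,\bm I .
\]
The same bound holds for $\E[\bm X^*\bm X]$, with $\overline{\bm V}$ in place of $\bm U$. By (T3),
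\begin{equation}\label{eq:schur}
\E\|\bm E\circ\bm B\|\le C\Big(\sqrt{\Theta\ell/s}\,\|\bm B\|_{rc}+h\|\bm B\|\Big).
\end{equation}

We use~\eqref{eq:schur} three times. With $\bm B=\overline{\bm F_{\bm x}}$ and~\eqref{eq:Fx}, it gives $\E\|\bm E\circ\overline{\bm F_{\bm x}}\|\le C\Theta h$. With $\bm B=\bm1\bm1^T$, it gives $\E\|\bm E\|\le C\Theta h$. Finally, condition on $\bm w'$ and take $\bm B=\overline{\bm E'}$. Using $\|\bm E'\|_{rc}\le\sqrt n\|\bm E'\|_{\max}$ and~\eqref{eq:max}, we obtain
\[
\E\|\bm E\circ\overline{\bm E'}\|\le C\Big(\sqrt{\Theta\ell/s}\,\sqrt{nK\ell/s}+\Theta h^2\Big)\le C\Theta(h+h^2).
\]
Now
\[
\bm F_{\bm w}\circ\overline{\bm F_{\bm w'}}-\bm P_{\bm x}
=\bm E\circ\overline{\bm F_{\bm x}}+\bm F_{\bm x}\circ\overline{\bm E'}+\bm E\circ\overline{\bm E'},
\]
and the first two terms have the same expected norm. By Markov's inequality, some value of $(\bm w,\bm w')$ satisfies both
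\[
\|\bm F_{\bm w}-\bm F_{\bm x}\|_{\max}\le C\sqrt{K\ell/s}
\qquad\text{and}\qquad
\|\bm F_{\bm w}\circ\overline{\bm F_{\bm w'}}-\bm P_{\bm x}\|\le C\Theta(h+h^2).
\]

Assign one such pair to each $\bm x$, and take the fibers as cells. Within a cell,
\[
\|\bm P_{\bm x}-\bm P_{\bm x'}\|_F\le\|\bm F_{\bm x}-\bm F_{\bm x'}\|_{\max}\big(\|\bm F_{\bm x}\|_F+\|\bm F_{\bm x'}\|_F\big)\le C\Theta\sqrt{K\ell/s}.
\]
If $h\le1$, then $\|\bm P_{\bm x}-\bm P_{\bm x'}\|\le C\Theta h$ by the choice of the pair. If $h>1$, then $\|\bm P_{\bm x}-\bm P_{\bm x'}\|\le2\Theta\le2\Theta h$.
\end{proof}

The last lemma is the usual chaining argument, in the form that we need.

\begin{lemma}\label{lem:chain}
Let $(X_{\bm x})_{\bm x\in\T_0}$ be real random variables, let $a\ge0$ and let $\kappa\in\{1/2,1\}$. Assume that $\|X_{\bm x}\|_{L^p}\le ap^\kappa$ for all $\bm x$ and all $p\ge1$. Assume also that for every $s\in[K]$ there is a deterministic partition of $\T_0$ into at most $N^{10s}$ cells such that, within each cell,
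\[
\|X_{\bm x}-X_{\bm x'}\|_{L^p}\le a(p/s)^\kappa\qquad\text{for all }p\ge s .
\]
Then $\E\max_{\bm x\in\T_0}|X_{\bm x}|\le Ca\log(2K)\log^\kappa N$.
\end{lemma}
\begin{proof}
Put $J=\lfloor\log_2K\rfloor$ and choose a representative in every cell. Given $\bm x\in\T_0$, set $\bm x_{J+1}=\bm x$. For $j=J,\dots,0$, let $\bm x_j$ be the representative of the cell that contains $\bm x_{j+1}$ in the partition for $s=2^j$. The pair $(\bm x_{j+1},\bm x_j)$ is determined by $\bm x_{j+1}$, so it takes at most $N^{20\cdot2^j}$ values. For $j=J$ this uses~\eqref{eq:net}.

The expected maximum modulus of at most $e^p$ random variables is at most $e$ times their largest $L^p$ norm. Taking $p=20\cdot2^j\log N$ gives
\[
\E\max_{\bm x}|X_{\bm x_{j+1}}-X_{\bm x_j}|\le e\,a\,(20\log N)^\kappa .
\]
The same bound holds for $\E\max_{\bm x}|X_{\bm x_0}|$. Summing these $J+2$ bounds proves the lemma.
\end{proof}

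\section{Proof of Theorem~\ref{thm:block}}\label{app:block}

\begin{proof}
Use the notation of Lemma~\ref{lem:energy} with $\bm G_i=\bm B_i^*\bm B_i$, and abbreviate $\delta_K=\delta_K(\bm\Psi)\le\lambda$. The matrices $\bm Q_i$ are i.i.d.\ and centered. By~\eqref{eq:net} and symmetrization,
\[
\E\delta_K\le\frac4n\,\E\max_{\bm x\in\T_0}|X_{\bm x}|,\qquad X_{\bm x}=\sum_{i=1}^n\xi_i\,\bm x^*\bm Q_i\bm x,
\]
where the $\xi_i$ are independent uniform signs.

Condition on the blocks, and put
\[
R^2=\sup_{\bm x\in\T}\sum_{i=1}^nr_i(\bm x)^2\le n(2+\delta_K).
\]
By (T5) and~\eqref{eq:selfbound}, $\|X_{\bm x}\|_{L^p}\le CR\sqrt{\lambda p}$. If $\bm x$ and $\bm x'$ lie in one cell of Lemma~\ref{lem:energy}, then
\[
\|X_{\bm x}-X_{\bm x'}\|_{L^p}
\le C\sqrt p\,\Big(\sum_i\big(r_i(\bm x)^2-r_i(\bm x')^2\big)^2\Big)^{1/2}
\le C\sqrt p\,R\max_i|r_i(\bm x)-r_i(\bm x')|
\le CR\sqrt{\lambda\ell}\,\sqrt{p/s}.
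\]
The partitions do not depend on the signs. We may therefore apply Lemma~\ref{lem:chain} with $\kappa=1/2$ and $a=CR\sqrt{\lambda\ell}$. Averaging over the blocks and using Jensen's inequality gives
\[
\E\delta_K\le\frac Cn\sqrt{\lambda\ell\log N}\,\log(2K)\,\E R\le C\sqrt{\theta_1}\,\sqrt{2+\E\delta_K}.
\]
Solving this inequality yields $\E\delta_K\le C(\sqrt{\theta_1}+\theta_1)$.

For the tail bound, apply (T4) to the functions $\bm Q\mapsto\pm\bm x^*\bm Q\bm x$, with $\bm x$ in a countable dense subset of $\T$. By~\eqref{eq:selfbound} and $\E\,r_i(\bm x)^2=2$, we may take $b=\lambda$ and $v=2\lambda$. With $\tau=\log(1/\varepsilon)$ we have $\lambda\tau/n\le C\theta_\varepsilon$, and the result follows.
\end{proof}

\section{Proofs of Theorem~\ref{thm:rip} and Corollary~\ref{cor:array}}\label{app:rip}

\begin{proof}[Proof of Corollary~\ref{cor:array}(i)]
For $k\ne l$, the variables $\overline V_{j,k}V_{j,l}$, $j\in[m]$, are independent, centered and of modulus one. By Hoeffding's inequality for their real and imaginary parts, their average exceeds $\mu$ in modulus with probability at most $4e^{-m\mu^2/4}$. Hence, with probability at least $1-\varepsilon/2$, the matrix $\bm V/\sqrt m$ has coherence at most
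\[
\mu=2\sqrt{\log(4N^2/\varepsilon)/m}.
\]
Condition on such a $\bm V$. Let $\bm\varphi_i^T$ be the $i$-th row of $\bm U$, and put $\bm B_i=\bm V\diag(\bm\varphi_i)/\sqrt m$. These blocks are i.i.d., with unit columns and coherence at most $\mu$. The $(k,l)$ entry of $\E[\bm B_i^*\bm B_i]$ is $m^{-1}(\bm V^*\bm V)_{k,l}\,\E[\overline\varphi_{i,k}\varphi_{i,l}]$, so this expectation is $\bm I_N$. The normalized stack of the blocks is $\bm\Psi_{\bm U,\bm V}$.

For small $c$ the hypothesis gives $K\le n^{3/2}$, and therefore $\theta_{\varepsilon/2}\le Cc\,\delta^2$. Theorem~\ref{thm:block} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rip}]
Put $n=\lfloor D/2\rfloor$. For disjoint sets $I,J\subset[D]$ of size $n$, let $\bm\Psi^{I,J}$ have entries $a_{k,i}\overline a_{k,j}/n$ for $(i,j)\in I\times J$. By symmetry, $\bm\Phi^*\bm\Phi$ is the average of $(\bm\Psi^{I,J})^*\bm\Psi^{I,J}$ over all such ordered pairs $(I,J)$.

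The conjugate of a flat isotropic vector is flat isotropic. Thus each $\bm\Psi^{I,J}$ has the law of $\bm\Psi_{\bm U,\bm V}$ for independent row-sampled $\bm U,\bm V\in\mathbb C^{n\times N}$. By convexity,
\begin{equation}\label{eq:decouple}
\E\big(\delta_K(\bm\Phi)-t\big)_+\le\E\big(\delta_K(\bm\Psi_{\bm U,\bm V})-t\big)_+\qquad\text{for all }t\ge0 .
\end{equation}

Let $\varepsilon_0=\varepsilon/(2D^{3/2})$. For small $c$, condition~\eqref{eq:main} implies $K/\delta\le D^{3/2}$. It also implies the hypothesis of Corollary~\ref{cor:array}(i) with $m=n$ and parameters $\delta/2$ and $\varepsilon_0$. Since $\delta_K(\bm\Psi_{\bm U,\bm V})\le K$, Markov's inequality and~\eqref{eq:decouple} give
\[
\Prob\big[\delta_K(\bm\Phi)>\delta\big]\le\frac2\delta\,\E\big(\delta_K(\bm\Psi_{\bm U,\bm V})-\delta/2\big)_+\le\frac{2K}{\delta}\,\varepsilon_0\le\varepsilon .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:array}(ii)]
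Let $\bm\Phi'$ be defined as $\bm\Phi$, but without the conjugation. The preceding proof applies to it unchanged. After decreasing $c$, we have $\delta_K(\bm\Phi')\le\delta/2$ with probability at least $1-\varepsilon/2$.

Put $\bm\Phi''=(\bm A\circ\bm A)/\sqrt D$. Apply Theorem~\ref{thm:block} to its rows, with $\mu=1$ and $n=D$. Under~\eqref{eq:main} we have $\theta_{\varepsilon/2}\le Cc\,\delta^2\sqrt D$. Hence $\delta_K(\bm\Phi'')\le D\delta/2$ with probability at least $1-\varepsilon/2$.

The Gram matrix in the statement is $\frac{D-1}{D}\bm\Phi'^*\bm\Phi'+\frac1D\bm\Phi''^*\bm\Phi''$, so the claim follows by convexity.
\end{proof}

\section{Proof of Theorem~\ref{thm:constant}}\label{app:constant}

\begin{proof}
\emph{The case $K\le D$.} By~\eqref{eq:decouple} with $t=0$, it suffices to treat $\bm\Psi_{\bm U,\bm V}$ for independent row-sampled $\bm U,\bm V\in\mathbb C^{n\times N}$, where $n=\lfloor D/2\rfloor$. In the notation of Lemma~\ref{lem:operator},
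\[
\|\bm\Psi_{\bm U,\bm V}\bm x\|_2^2-1=\frac1{n^2}\sum_{i,j}\big(P_{\bm x}(i,j)-1\big).
\]
Flatness and isotropy give $\E[P_{\bm x}(i,j)\mid\bm V]=\E[P_{\bm x}(i,j)\mid\bm U]=1$ for $\bm x\in\T$.

Symmetrize in $i$ with signs $\xi_i$, conditionally on $\bm V$. Given $\bm U$ and $\bm\xi$, the processes $\sum_i\xi_iP_{\bm x}(i,j)$ are independent over $j$ and have mean $\sum_i\xi_i$. We may therefore symmetrize again, in $j$. Together with~\eqref{eq:net}, this gives
\[
\E\,\delta_K(\bm\Psi_{\bm U,\bm V})
\le\frac4{n^2}\,\E\max_{\bm x\in\T_0}\Big|\sum_{i,j}\xi_i\big(P_{\bm x}(i,j)-1\big)\Big|
\le\frac8{n^2}\,\E\max_{\bm x\in\T_0}\big|\bm\xi^T\bm P_{\bm x}\bm\xi'\big| .
\]

Condition on $\bm U$ and $\bm V$, and put $X_{\bm x}=\bm\xi^T\bm P_{\bm x}\bm\xi'$. By (T5) and Lemma~\ref{lem:operator}, $\|X_{\bm x}\|_{L^p}\le C\Theta\sqrt K\,p$. Within a cell of that lemma, for $p\ge s$,
\[
\|X_{\bm x}-X_{\bm x'}\|_{L^p}\le C\Theta\sqrt K\Big(\sqrt{\ell p/s}+\ell p/s\Big)\le C\Theta\sqrt K\,\ell\,p/s .
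\]
Lemma~\ref{lem:chain} with $\kappa=1$ now yields
\[
\E\,\delta_K(\bm\Psi_{\bm U,\bm V})\le\frac{C\sqrt K}{n^2}\,\ell\,\log(2K)\log(N)\;\E\Theta .
\]
We have $\Theta\le n\big(1+\delta_K(\bm U/\sqrt n)+\delta_K(\bm V/\sqrt n)\big)$. Since $K\le D\le3n$, Theorem~\ref{thm:block} with $\mu=1$ gives $\E\Theta\le Cn\log^3(D)\log N$. Hence
\begin{equation}\label{eq:smallK}
\E\,\delta_K(\bm\Phi)\le C\log^5(D)\log^2(N)\,\frac{\sqrt K}{D}\qquad\text{for }K\le D .
\end{equation}

\emph{The case $K>D$.} Split $\bm x\in\T$ into $q=\lceil K/n\rceil$ vectors $\bm x^{(1)},\dots,\bm x^{(q)}$ with disjoint supports of size at most $n$. Then
\[
|\bm x^*(\bm\Phi^*\bm\Phi-\bm I)\bm x|\le\delta_{2n}(\bm\Phi)\Big(\sum_{j=1}^q\|\bm x^{(j)}\|_2\Big)^2\le q\,\delta_{2n}(\bm\Phi).
\]
Since $2n\le D$ and $q\le CK/D$, inequality~\eqref{eq:smallK} gives the second term of~\eqref{eq:constant}.

\emph{The converse.} This is Welch's argument. The Gram matrix $\bm G$ has trace $N$ and rank at most $D^2$, so $\|\bm G\|_F^2\ge N^2/D^2$. Hence some index $k$ satisfies
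\[
\sum_{l\ne k}|G_{k,l}|^2\ge\frac N{D^2}-1\ge\frac N{2D^2}.
\]
The $K-1$ largest terms of this sum add up to at least $(K-1)/(2D^2)\ge K/(4D^2)$. Let $S$ consist of their indices and $k$. Then $\bm G_{SS}-\bm I$ has a row of norm at least $\sqrt K/(2D)$, which bounds its operator norm from below.
\end{proof}

\section{Proof of Theorem~\ref{thm:iht}}\label{app:iht}

We show that the iterates converge to the least squares solution on the true support. This comparison is a known device in the analysis of hard thresholding; see, for example,~\cite{ndaoud}.

\begin{proof}
\emph{The codebook.} Apply Theorem~\ref{thm:rip}, and apply Theorem~\ref{thm:block} with $\mu=1$ to the rows of $\bm A$. With probability at least $1-\varepsilon$,
\begin{equation}\label{eq:good}
\delta_{3K}(\bm\Phi)\le\frac17,\qquad
\max_{|S|\le K}\|\bm A_S\|^2\le C\big(D+K\log^3(D)\log(ND/\varepsilon)\big).
\end{equation}
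Fix such a codebook and any $\bm\gamma^\natural$ as in the statement. Let $S=\supp(\bm\gamma^\natural)$ and $\bm G=\bm\Phi^*\bm\Phi$. The matrix $\bm G$ is real by~\eqref{eq:real}.

\emph{The noise.} For $\bm v\in\mathbb R^N$, let $\bm R$ be the Hermitian matrix with zero diagonal whose off-diagonal entries are those of $\bm\Phi\bm v$. Then
\[
(\bm\Phi\bm v)^*\bm\eta=\frac{\mathrm{tr}(\bm R\bm\Delta)}{\sqrt{D(D-1)}} .
\]
Let $\nu_1,\dots,\nu_D$ be the eigenvalues of $\bm\Sigma^{1/2}\bm R\bm\Sigma^{1/2}$. They satisfy $\|\bm\nu\|_\infty\le\|\bm\nu\|_2\le\|\bm\Sigma\|\,\|\bm\Phi\bm v\|_2$. The columns of $\bm Y$ are i.i.d.\ $\mathcal{CN}(\bm0,\bm\Sigma)$. Therefore $\mathrm{tr}(\bm R\bm\Delta)$ has the law of $M^{-1}\sum_{m\le M}\sum_{i\le D}\nu_i(W_{m,i}-1)$, where the $W_{m,i}$ are independent standard exponential variables. For $0<\tau\le M$, Bernstein's inequality for subexponential variables shows that, with probability at least $1-2e^{-\tau}$,
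\begin{equation}\label{eq:noise}
|(\bm\Phi\bm v)^*\bm\eta|\le C\,\frac{\|\bm\Sigma\|}{D}\,\|\bm\Phi\bm v\|_2\sqrt{\frac\tau M}.
\end{equation}

Let $\bm\gamma^\circ$ be the vector supported in $S$ with $\bm\gamma^\circ_S=\bm G_{SS}^{-1}\bm\Phi_S^*\bm u$. Put $\bm\rho=\bm\Phi^*(\bm u-\bm\Phi\bm\gamma^\circ)$, so that $\bm\rho_S=\bm0$. Extending vectors on $S$ by zero, we have two cases.
\begin{itemize}
\item If $k\in S$, then $\gamma^\circ_k-\gamma^\natural_k=(\bm\Phi\bm v)^*\bm\eta$ with $\bm v=\bm G_{SS}^{-1}(\bm e_k)_S$. Here $\|\bm\Phi\bm v\|_2^2=(\bm G_{SS}^{-1})_{k,k}\le7/6$.
\item If $k\notin S$, then $\rho_k=(\bm\Phi\bm v)^*\bm\eta$ with $\bm v=\bm e_k-\bm G_{SS}^{-1}(\bm G\bm e_k)_S$. Here $\bm\Phi\bm v$ is an orthogonal projection of the unit vector $\bm\Phi\bm e_k$, so $\|\bm\Phi\bm v\|_2\le1$.
\end{itemize}
These $N$ real vectors $\bm v$ do not depend on $\bm H$ or $\bm Z$. Apply~\eqref{eq:noise} to each of them with $\tau=\log(2N/\varepsilon')$, which is at most $M$ by~\eqref{eq:M}. Use $\|\bm\Sigma\|\le\gamma^\natural_{\max}\|\bm A_S\|^2+\sigma^2$ together with~\eqref{eq:good} and~\eqref{eq:M}. With probability at least $1-\varepsilon'$, we obtain
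\begin{equation}\label{eq:oracle}
\|\bm\gamma^\circ-\bm\gamma^\natural\|_\infty\le\gamma^\natural_{\min}/4,\qquad\|\bm\rho\|_\infty\le\gamma^\natural_{\min}/4 .
\end{equation}

\emph{The iteration.} Assume~\eqref{eq:oracle}, and put $\bm d=(\bm I-\bm G)(\bm\gamma_t-\bm\gamma^\circ)$. Then
\[
\bm\gamma_{t+1}=\mathcal H_K(\bm\gamma^\circ+\bm\rho+\bm d).
\]
Let $T$ be the set of $K$ indices that are kept. The set $S\cup T\cup\supp(\bm\gamma_t)$ has at most $3K$ elements, so
\[
\|\bm d_{S\cup T}\|_2\le\tfrac17\|\bm\gamma_t-\bm\gamma^\circ\|_2 .
\]
Match the elements $k\in S\setminus T$ bijectively with the elements $l\in T\setminus S$. Each matched pair satisfies $|\gamma^\circ_k+d_k|\le|\rho_l+d_l|$, and~\eqref{eq:oracle} gives $|\rho_l|\le\gamma^\circ_k/3$. Hence $\gamma^\circ_k\le\frac32(|d_k|+|d_l|)$, and so
\[
(\gamma^\circ_k)^2+\rho_l^2\le\tfrac{10}{9}(\gamma^\circ_k)^2\le5(d_k^2+d_l^2).
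\]
Since $\bm\gamma_{t+1}-\bm\gamma^\circ=\bm d_T+\bm\rho_{T\setminus S}-\bm\gamma^\circ_{S\setminus T}$, it follows that
\[
\|\bm\gamma_{t+1}-\bm\gamma^\circ\|_2\le(1+\sqrt5)\,\|\bm d_{S\cup T}\|_2\le\tfrac12\|\bm\gamma_t-\bm\gamma^\circ\|_2 .
\]
For $2^t\ge2c_\gamma\sqrt K$ we therefore have
\[
\|\bm\gamma_t-\bm\gamma^\circ\|_2\le2^{-t}\cdot\tfrac54\sqrt K\,\gamma^\natural_{\max}\le\tfrac58\gamma^\natural_{\min}<\min_{k\in S}\gamma^\circ_k .
\]
Thus $S\subset\supp(\bm\gamma_t)$. As $\bm\gamma_t$ has at most $K$ nonzero entries, the two sets are equal.
\end{proof}

\begin{thebibliography}{99}

\bibitem{polyanskiy} Y.~Polyanskiy, ``A perspective on massive random-access,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2017, pp.~2523--2527.

\bibitem{you} J.~You, W.~Wang, S.~Liang, W.~Han, and B.~Bai, ``An efficient two-stage SPARC decoder for massive MIMO unsourced random access,'' arXiv:2203.03836, 2022.

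\bibitem{fengler} A.~Fengler, S.~Haghighatshoar, P.~Jung, and G.~Caire, ``Non-Bayesian activity detection, large-scale fading coefficient estimation, and unsourced random access with a massive MIMO receiver,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~5, pp.~2925--2951, 2021.

\bibitem{fenglerjung} A.~Fengler and P.~Jung, ``On the restricted isometry property of centered self Khatri--Rao products,'' arXiv:1905.09245, 2019.

\bibitem{hrs} M.~H\"ugel, H.~Rauhut, and T.~Strohmer, ``Remote sensing via $\ell_1$-minimization,'' \emph{Found. Comput. Math.}, vol.~14, pp.~115--150, 2014. Numbering as in arXiv:1205.1366.

\bibitem{rossi} M.~Rossi, A.~M. Haimovich, and Y.~C. Eldar, ``Spatial compressive sensing for MIMO radar,'' \emph{IEEE Trans. Signal Process.}, vol.~62, no.~2, pp.~419--430, 2014.

\bibitem{khanna} S.~Khanna and C.~R. Murthy, ``On the restricted isometry of the columnwise Khatri--Rao product,'' \emph{IEEE Trans. Signal Process.}, vol.~66, no.~5, pp.~1170--1183, 2018.

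\bibitem{candestao} E.~J. Cand\`es and T.~Tao, ``Near-optimal signal recovery from random projections: Universal encoding strategies?'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~12, pp.~5406--5425, 2006.

\bibitem{rv} M.~Rudelson and R.~Vershynin, ``On sparse reconstruction from Fourier and Gaussian measurements,'' \emph{Comm. Pure Appl. Math.}, vol.~61, no.~8, pp.~1025--1045, 2008.

\bibitem{havivregev} I.~Haviv and O.~Regev, ``The restricted isometry property of subsampled Fourier matrices,'' arXiv:1507.01768, 2015.

\bibitem{burstein} W.~Burstein, A.~Iosevich, and B.~Krause, ``Fourier ratio and restricted isometry via entropic descent,'' arXiv:2609.22568, 2026.

\bibitem{bourgain} J.~Bourgain, S.~Dilworth, K.~Ford, S.~Konyagin, and D.~Kutzarova, ``Explicit constructions of RIP matrices and related problems,'' \emph{Duke Math. J.}, vol.~159, no.~1, pp.~145--185, 2011.

\bibitem{kummerle} C.~K\"ummerle and D.~G. Mixon, ``Explicit restricted isometries with $k=m^{2/3-o(1)}$,'' arXiv:2611.14475, 2026.

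\bibitem{bigot} J.~Bigot, C.~Boyer, and P.~Weiss, ``An analysis of block sampling strategies in compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~4, pp.~2125--2139, 2016.

\bibitem{katz} J.~Katz and L.~Trevisan, ``On the efficiency of local decoding procedures for error-correcting codes,'' in \emph{Proc. ACM Symp. Theory Comput.}, 2000, pp.~80--86.

\bibitem{talagrand} M.~Talagrand, \emph{Upper and Lower Bounds for Stochastic Processes}. Springer, 2014.

\bibitem{blumensath} T.~Blumensath and M.~E. Davies, ``Iterative hard thresholding for compressed sensing,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~27, no.~3, pp.~265--274, 2009.

\bibitem{foucart} S.~Foucart and H.~Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.

\bibitem{tropp} J.~A. Tropp, ``An introduction to matrix concentration inequalities,'' \emph{Found. Trends Mach. Learn.}, vol.~8, no.~1--2, pp.~1--230, 2015.

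\bibitem{bousquet} O.~Bousquet, ``A Bennett concentration inequality and its application to suprema of empirical processes,'' \emph{C. R. Math. Acad. Sci. Paris}, vol.~334, no.~6, pp.~495--500, 2002.

\bibitem{hw} M.~Rudelson and R.~Vershynin, ``Hanson--Wright inequality and sub-Gaussian concentration,'' \emph{Electron. Commun. Probab.}, vol.~18, no.~82, pp.~1--9, 2013.

\bibitem{ndaoud} M.~Ndaoud, ``Scaled minimax optimality in high-dimensional linear regression: A non-convex algorithmic regularization approach,'' arXiv:2008.12236, 2020.

\end{thebibliography}
\end{document}
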